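# Exact and Depth-optimal Proximity Preservation with Quadratic Stochastic Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Message Passing (SMP) makes a graph neural network (GNN) proximity-aware by propagating Gaussian node signals. With $K$ linear layers, the inner products of its representations recover one particular proximity of length $2K$. We ask which other proximities can be recovered, and at what depth. We first show that linear layers cannot preserve some very simple proximities exactly at any fixed depth. We then introduce a quadratic SMP, which multiplies signals once and takes its weights from a permutation-equivariant GNN. It exactly preserves every weighted count of walks of length at most $2K$ that is positive semidefinite on all graphs. It uses $K+1$ stochastic layers, and neither the degree nor the depth can be lowered. Without the equivariant GNN, the optimal spectral error of $L$ layers on normalized proximities of length $k$ is $\Theta(k^2/L^2)$. For proximities that can detect cycles, no fixed depth is exact even with it.

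## 1 Introduction

Message-passing GNNs give automorphic nodes the same representation, so a pair of representations need not reveal how close two nodes are. Zhang et al. [1] address this with SMP. Their linear model outputs $\tilde A^KE$, where $\tilde A$ is the normalized adjacency matrix and $E$ is Gaussian. They prove that normalized inner products of its rows converge to $\tilde A^{2K}$ as the dimension grows.

This guarantee covers a proximity that is already given as a square. For general walk-based proximities, their Theorem 3 uses bijective layers and a universal decoder with access to $E$. Most of their pairwise experiments, however, use the inner product, and their ablations find little benefit in non-linear layers.

Which proximities can SMP preserve with an inner product? Any such proximity is positive semidefinite (PSD). Conversely, a PSD matrix $S$ is the covariance of $S^{1/2}E$, but $S^{1/2}$ usually mixes signals across the whole graph. The question is whether positivity has a *local* explanation that respects permutation-equivariance.

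Our contributions are as follows.

- For weighted walk counts, positivity on all graphs is the only obstruction. A quadratic SMP guided by an equivariant GNN is exact with $K+1$ stochastic layers, whatever the size and degrees of the graph (Theorem 2). Linear models and $K$-layer models are insufficient (Theorem 1).
- On graphs of large girth, every non-linear SMP can be replaced by a quadratic one with one more layer (Corollary 2).
- Without the guide, the optimal error is $\Theta(k^2/L^2)$. The lower bound holds for arbitrary widths and non-linearities (Theorem 3).
- Some PSD walk-based proximity of constant length is not exactly preserved at any fixed depth, even with a guide (Theorem 4).

Section 2 reviews related work. Section 3 gives definitions and the first obstructions. Section 4 develops the quadratic model, Section 5 removes its assumptions one at a time, and Section 6 concludes. One proof is deferred to the appendix.

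## 2 Related Work

Random node features increase the expressive power of GNNs [2], [3]. These results concern node or graph predictions and do not describe which Gram matrices a given depth can produce.

Closer to our question, general graph random features [4] estimate power series of a weighted adjacency matrix without bias. They pair two separately sampled feature maps, and their symmetric version uses a power-series square root, which in general does not terminate. Random wavelet features [5] approximate Laplacian kernels by filtering random signals. Random probing [6] estimates matrix entries by correlating a signal with its propagated copy. We obtain exactness from one representation per node at about half the walk length, also for weights that are not functions of a single matrix.

Our factorization lemma belongs to a known family. Positive elements of free and virtually free group algebras are sums of squares [7], [8]; see [9] for recent extensions. Finite representations of free groups approximate all unitary ones [10]. Ruozzi and Tatikonda [11] show that a scalar matrix is positive definite on all covers of its graph exactly when it is scaled diagonally dominant, which is the length-one precedent for our lemma.

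The proof borrows the realization of locally consistent marginals on covers [12], and its duality step parallels the neutral supply rates of dissipativity theory [13]. Sampling from a sum of local squares follows Papandreou and Yuille [14]. The lower bound in Theorem 3 uses the matrices of the CHSH inequality [15]. To our knowledge, the resulting characterization and depth bounds for stochastic GNNs are new.

## 3 Stochastic Message Passing and Analyses

Graphs are finite, simple and undirected, with node features. We write $\mathcal N_i$ for the neighbors of $i$, and set $\tilde{\mathcal N}_i=\mathcal N_i\cup\{i\}$ and $\tilde A=(D+I)^{-1/2}(A+I)(D+I)^{-1/2}$. Matrix norms are spectral. The *label* of a node is its feature vector together with the multiset of its neighbors' feature vectors. In particular, it includes the degree.

**Definition 1 (Proximities).** A *walk-based proximity of length $k$* assigns a matrix $S$ to each graph. The entry $S_{ij}$ is a function of the set of labeled walks of length at most $k$ from $i$ to $j$. This function is invariant under renaming nodes and is zero on the empty set. The proximity is *additive* if
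$$S_{ij}=\sum_{w:\,i\leadsto j,\ \mathrm{len}(w)\le k}\phi(w),\tag{1}$$
where the real weight $\phi(w)$ depends only on the sequence of labels along $w$. It is *PSD* if $S$ is symmetric and positive semidefinite on every graph.

Polynomials in $\tilde A$, Laplacians, common-neighbor counts, the Adamic–Adar index and metapath counts are all additive.

**Definition 2 (SMP).** An *$L$-layer SMP* is an $L$-layer message-passing GNN with arbitrary measurable aggregation and update functions. Its input at node $i$ is the label of $i$ and an independent standard Gaussian vector $E_i$. Its outputs $h_i$ have finite second moments.

It is *guided* if each node also receives the output of a deterministic message-passing GNN of any depth, and *unguided* otherwise. It is *linear* or *quadratic* if its output is a polynomial in the signals of degree at most one or two, respectively. As in [1], parameters may depend on the graph.

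Thus a guided SMP feeds the equivariant branch into the stochastic branch, whereas [1] concatenates the two.

**Definition 3 (Preservation).** The *kernel* of an SMP is $\hat S_{ij}=\mathbb E\langle h_i,h_j\rangle$. The SMP *preserves $S$ exactly* on a graph if $\hat S=S$ there.

Concatenate $d$ independent runs and divide inner products by $d$. The result converges to $\hat S$, so exact preservation is the condition under which the guarantee of [1, Theorem 2] holds for $S$.

**Theorem 1.** *Let $K\ge1$ and $S=I-\tilde A^{2K}$, an additive PSD proximity of length $2K$. Consider a cycle with $N$ nodes and constant features.*

*(a) If $N>4K$, no guided $K$-layer SMP preserves $S$ exactly.*

*(b) If $N\ge4\max(K,L)+2$, no guided linear $L$-layer SMP preserves $S$ exactly.*

*Proof.* By symmetry the guide is constant. An $L$-layer SMP therefore has $h_i=f(E_{i-L},\dots,E_{i+L})$, where $f$ is invariant under reversing its arguments.

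(a) The outputs $h_{-K}$ and $h_K$ share only $E_0$ and have the same conditional mean given $E_0$. Hence $\hat S_{-K,K}=\mathbb E\|\mathbb E[h_K\mid E_0]\|^2\ge0$. However, $S_{-K,K}=-3^{-2K}$.

(b) Here $h_i=\mu+\sum_{|t|\le L}M_{|t|}E_{i+t}$. A symmetric circulant of bandwidth $L$ is a polynomial in $\tilde A$ of degree at most $L$. Thus $\hat S=\|\mu\|^2\mathbf 1\mathbf 1^\top+q(\tilde A)$, where $q$ is a sum of squares of degree at most $2L$.

Suppose $\hat S=S$. A pair of nodes at maximum distance gives $\mu=0$. Since $\tilde A$ has more than $2\max(K,L)$ distinct eigenvalues, $q(x)=1-x^{2K}$ identically. This contradicts $q(2)\ge0$. ∎

## 4 Quadratic Stochastic Message Passing

We first describe the framework and an explicit instantiation. We then prove that it is complete and give two extensions.

### 4.1 The Framework

Fix a graph $G$. The *color* of a node is its class in the stable partition of the Weisfeiler–Lehman test. A guide can compute it, and it determines the label. Every node of color $\alpha$ has the same number $d_{\alpha\beta}$ of neighbors of color $\beta$.

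A *cover* of $G$ is a finite graph with a feature-preserving map onto $G$ that is bijective on each neighborhood. Covers inherit the colors of $G$.

**Definition 4 (State map).** A *state map* $y=Bx$ sends scalar inputs $x_i$ to the solution $y_i\in\mathbb R^m$ of
$$y_i=b_ix_i+\sum_{j\in\tilde{\mathcal N}_i}W_{ij}y_j.\tag{2}$$
The vector $b_i$ depends only on the color of $i$. The matrix $W_{ij}$ depends only on the two colors and on whether $i=j$. We require $(I-W)^{-1}$ to exist and to be uniformly bounded over all covers of $G$.

The *star vector* at $z$ is $y_{[z]}=(y_j)_{j\in\tilde{\mathcal N}_z}$, with $z$ first and its neighbors grouped by color. A matrix acting on star vectors is *invariant* if it commutes with all permutations of equally colored neighbors.

Choose an invariant PSD matrix $Q_\alpha$ for each color, and write $Q_z$ for the one belonging to $z$. Split each signal as $E_i=(g_i,e_i)\in\mathbb R\times\mathbb R^m$. Our model is
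$$\eta_j=\sum_{z\in\tilde{\mathcal N}_j}g_z\,\big(Q_z^{1/2}e_{[z]}\big)_j,\qquad h=B^\top\eta.\tag{3}$$

Two layers compute $\eta$. Indeed, $Q_z^{1/2}$ is invariant. For a neighbor $j$ of $z$, the block $(Q_z^{1/2}e_{[z]})_j$ is therefore a color-dependent linear function of $e_j$, of $e_z$, and of the color-wise sums of $e$ over $\mathcal N_z$. The block $j=z$ needs only the last two. The first layer computes these sums, and the second evaluates $\eta_j$.

For any input $x$ with $y=Bx$, we have $x^\top h=\sum_zg_z\,y_{[z]}^\top Q_z^{1/2}e_{[z]}$. The factors $g_z$ make the summands uncorrelated, so
$$x^\top\hat Sx=\sum_zy_{[z]}^\top Q_zy_{[z]}.\tag{4}$$

**Dimensionality.** Each output has the form $h_i=g^\top M_ie$ for a matrix $M_i$. Hence $\mathbb Eh_i^4=3\,\mathbb E\|M_ie\|^4\le9\hat S_{ii}^2$, and $\operatorname{Var}(h_ih_j)\le9\hat S_{ii}\hat S_{jj}$. By Chebyshev's inequality, $d\ge9\hat S_{ii}\hat S_{jj}/(\epsilon^2\delta)$ runs estimate $\hat S_{ij}$ within $\epsilon$ with probability at least $1-\delta$.

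### 4.2 An Instantiation for Polynomial Filters

Let $p$ have degree at most $2K$ and be nonnegative on $[-1,1]$. The Markov–Lukács theorem gives $p=p_1^2+(1-x^2)p_2^2$, with $\deg p_1\le K$ and $\deg p_2\le K-1$. Take independent scalar signals $g,e,e'$, and let $\bar e_z$ be the mean of $e$ over $\tilde{\mathcal N}_z$. Set
$$\eta_j=|\tilde{\mathcal N}_j|^{-1/2}\sum_{z\in\tilde{\mathcal N}_j}g_z(e_j-\bar e_z),\qquad h=p_1(\tilde A)e'+p_2(\tilde A)\eta.$$
The calculation behind (4) gives $\mathbb E(x^\top\eta)^2=\|x\|^2-\|\tilde Ax\|^2$. Therefore $\hat S=p(\tilde A)$.

This model has $K+1$ layers and needs no guide. Like the linear SMP, it takes linear time per layer. It preserves the proximity of Theorem 1.

### 4.3 Completeness

General walk weights have no such one-variable description. Nevertheless, (3) covers all of them.

**Theorem 2.** *Let $S$ be an additive proximity of length at most $2K$, where $K\ge1$. The following are equivalent.*

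1. *$S$ is PSD.*
2. *On every graph, some random node vectors satisfy $\mathbb E\langle h_i,h_j\rangle=S_{ij}$.*
3. *On every graph, a guided quadratic SMP with $K+1$ layers preserves $S$ exactly.*

*For the conclusion of (3) on one graph $G$, it suffices that $S$ be PSD on all covers of $G$. The weights in (1) may then depend on colors instead of labels.*

The main step replaces local quadratic forms by positive ones without changing their sum.

**Lemma 1.** *Let $B$ be a state map, and let $\Phi_\alpha$ be invariant symmetric matrices. Suppose that $\sum_zy_{[z]}^\top\Phi_zy_{[z]}\ge0$ for every cover of $G$ and every $y=Bx$ on it. Then there are invariant PSD matrices $Q_\alpha$ such that, for every $y=Bx$ on $G$,*
$$\sum_zy_{[z]}^\top\Phi_zy_{[z]}=\sum_zy_{[z]}^\top Q_zy_{[z]}.$$

*Proof. Step 1: consistent second moments.* Let $U_\alpha$ be the span of the star vectors of $Bx$, taken over all covers, inputs, nodes of color $\alpha$, and orderings of equally colored neighbors. By linearity, every vector in $U_\alpha$ satisfies (2) at its center for some scalar input.

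Let $\mathcal M$ be the space of tuples $Y=(Y_\alpha)$ of invariant symmetric matrices with $\operatorname{range}Y_\alpha\subseteq U_\alpha$. Give it the inner product $\langle Y,Y'\rangle=\sum_{z\in G}\operatorname{tr}(Y_zY'_z)$. The cone $\mathcal M_+$ of PSD tuples is self-dual, because taking negative parts maps $\mathcal M$ to itself.

If $d_{\alpha\beta}>0$, let $Y_{\alpha\beta}$ be the principal submatrix of $Y_\alpha$ on the center and one neighbor of color $\beta$. Call $Y$ *consistent* if each $Y_{\alpha\beta}$ equals $Y_{\beta\alpha}$ with its two nodes exchanged. The consistent tuples form a subspace $\mathcal L$.

Given a cover and an input, average $y_{[z]}y_{[z]}^\top$ over the nodes of each color and over all orderings. We call the result an *empirical tuple*. It is consistent, since $Y_{\alpha\beta}$ and $Y_{\beta\alpha}$ average over the same edges. By the definition of $U_\alpha$, some finite sum of empirical tuples is positive definite on every $U_\alpha$. Hence $\mathcal L$ meets the interior of $\mathcal M_+$.

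*Step 2: realization on covers.* We claim that every $Y\in\mathcal M_+\cap\mathcal L$ satisfies
$$\sum_{z\in G}\operatorname{tr}(\Phi_zY_z)\ge0.\tag{5}$$
For each node $z$ of $G$, draw independent samples $u^{z,1},\dots,u^{z,n}$ from $N(0,Y_z)$, with blocks indexed by $\tilde{\mathcal N}_z$. For an edge $zj$, consistency says that $(u^{z,s}_z,u^{z,s}_j)$ and $(u^{j,s}_z,u^{j,s}_j)$ have the same law.

Empirical measures of a law with finite second moment converge to it almost surely in the 2-Wasserstein distance. Moreover, an optimal coupling of two uniform $n$-point measures can be chosen to be a permutation. So, as $n\to\infty$, each edge $zj$ has a permutation $\pi$ with
$$\sum_{s=1}^n\Big(\|u^{z,s}_z-u^{j,\pi(s)}_z\|^2+\|u^{z,s}_j-u^{j,\pi(s)}_j\|^2\Big)=o(n).$$
Joining $(z,s)$ to $(j,\pi(s))$, once for each edge of $G$, defines a cover.

On this cover put $\bar y_{(z,s)}=u^{z,s}_z$. Let $x_{(z,s)}$ be an input for which $u^{z,s}$ satisfies (2). The star vectors of $\bar y$ differ from the samples by total squared error $o(n)$. Thus $\bar y$ satisfies (2) with total squared residual $o(n)$.

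The bound on $(I-W)^{-1}$ now gives $\|y-\bar y\|^2=o(n)$ for $y=Bx$. The samples have total squared norm $O(n)$, so
$$0\le\frac1n\sum_{z,s}y_{[(z,s)]}^\top\Phi_zy_{[(z,s)]}=\frac1n\sum_{z,s}(u^{z,s})^\top\Phi_zu^{z,s}+o(1).$$
The law of large numbers yields (5).

*Step 3: duality.* Let $\Phi'\in\mathcal M$ be the compression of $\Phi$ to the spaces $U_\alpha$. By (5), it lies in the dual cone of $\mathcal M_+\cap\mathcal L$.

If a subspace meets the interior of a closed convex cone, the dual of their intersection is the sum of their duals [16, Corollary 16.4.2]. Hence $\Phi'=Q+\Lambda$, with $Q\in\mathcal M_+$ and $\Lambda\perp\mathcal L$. Pairing this identity with the empirical tuple of an input on $G$ proves the lemma. ∎

*Proof of Theorem 2.* The implications $3\Rightarrow2\Rightarrow1$ are immediate. Suppose that $S$ is PSD on all covers of $G$.

For each color sequence $\omega=(\omega_0,\dots,\omega_t)$ with $t\le K-1$, let $y_i(\omega)$ be the sum of $x$ over the endpoints of walks from $i$ with that sequence. These numbers satisfy a recursion (2) with $W^K=0$. Covers have the same maximum degree as $G$, so this is a state map. The transpose $B^\top$ can be applied with $K-1$ linear layers.

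By (1), $x^\top Sx$ is a linear combination of sums $\sum_wx_{w_0}x_{w_t}$, each over the walks with one color sequence $\omega$ and $t\le2K$. For $t\ge2$, split the walks at position $p=\lfloor t/2\rfloor$. The sum becomes
$$\sum_{z\text{ of color }\omega_p}\Big(\sum_{j\in\mathcal N_z}y_j(\omega_{p-1},\dots,\omega_0)\Big)\Big(\sum_{j\in\mathcal N_z}y_j(\omega_{p+1},\dots,\omega_t)\Big).$$
Each summand is an invariant quadratic form in $y_{[z]}$. The same holds for $t\le1$, since $x_j$ is a coordinate of $y_j$.

Lemma 1 gives $x^\top Sx=\sum_zy_{[z]}^\top Q_zy_{[z]}$ on $G$. By (4), the model (3) has kernel $S$. It uses $2+(K-1)$ layers. ∎

### 4.4 Extensions

The lemma does not require finite length.

**Corollary 1.** *Suppose $(Sx)_i=c_i^\top(Bx)_i$ for a state map $B$ of width $m$ and color-dependent vectors $c_i$. If $S$ is PSD on all covers of $G$, then a model (3) with a state map of width $m+1$ has kernel $S$ on $G$.*

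*Proof.* Append $x_i$ to the state and apply Lemma 1 to $x^\top Sx=\sum_zx_z\,c_z^\top y_z$. ∎

This includes recurrent proximities such as $(I-\rho\tilde A)^{-1}$ with $|\rho|<1$. In that case $B^\top$ is applied by running the transposed recursion to its fixed point.

The next result offers one explanation for the ablations in [1].

**Corollary 2.** *If $G$ has girth greater than $4L$, where $L\ge1$, then the kernel of any guided $L$-layer SMP on $G$ is the kernel of a guided quadratic SMP with $L+1$ layers.*

*Proof.* Run the given network on covers of $G$, which also have girth greater than $4L$. The mean $\mu_i=\mathbb Eh_i$ depends only on the color of $i$. The matrix $S_{ij}=\mathbb E\langle h_i-\mu_i,h_j-\mu_j\rangle$ is PSD on every cover and vanishes beyond distance $2L$.

For closer nodes, the union of the two receptive fields is a tree. Its colored shape is determined by the colors along the path from $i$ to $j$. Thus $S$ is a color-weighted count of non-backtracking walks of length at most $2L$.

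Such counts are additive. By cancelling backtracks, the count of all walks with a given color sequence equals the corresponding non-backtracking count plus a combination of shorter ones. The coefficients depend only on the $d_{\alpha\beta}$, and this triangular system can be inverted. Apply Theorem 2 to $S$ and concatenate the output with $\mu_i$. ∎

## 5 Theoretical Ablation Studies

Theorem 1 shows that the multiplication and the extra layer are needed. We now remove the other two ingredients of Theorem 2.

### 5.1 Removing the Guide

**Theorem 3.** *Let $k\ge2$.*

*(a) For every walk-based proximity of length $k$ with $0\preceq S\preceq I$, and every $L\ge k$, one unguided $L$-layer SMP achieves $\|\hat S-S\|\le k^2/(2L^2)$ on all graphs.*

*(b) There is an additive proximity of length at most $k$, with $0\preceq S\preceq I$ on all graphs, for which the following holds. For every $L\ge k$ there is a graph on which all unguided $L$-layer SMPs have $\|\hat S-S\|\ge10^{-5}k^2/L^2$.*

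*Proof of (a).* We use a standard Chebyshev filter. Let $r=\lfloor L/k\rfloor$ and
$$q(x)=x+\frac{T_r(1-2x)^2}{8r^2}.$$
For $x<0$, convexity gives $T_r(1-2x)\ge1+2r^2|x|$, whose square is at least $8r^2|x|$. So $q\ge0$ on $\mathbb R$, and $q=p_1^2+p_2^2$ with $\deg p_1,\deg p_2\le r$.

The output $h=p_1(S)e+p_2(S)e'$ has kernel $q(S)$, and $\|q(S)-S\|\le1/(8r^2)\le k^2/(2L^2)$. The value $h_i$ is determined by the walks of length at most $rk$ from $i$, with their labels and signals. The signals are almost surely distinct, so $rk$ layers can collect these walks, as in [1, Theorem 3].

*Proof of (b). The proximity.* Let $s=\lfloor k/2\rfloor$. For $n\ge1$ and $\sigma,\tau\in\{\pm1\}$, a *model path* has positions $0,\dots,\ell$, where $\ell=(2n+1)s$. Position $p$ has features $(n,p,\sigma)$ if $p\le s$, features $(n,p,\tau)$ if $p\ge\ell-s$, and features $(n,p,0)$ otherwise.

For a vector $x$ on this path, put $v_t=(x_{2ts},x_{(2t+1)s})$ for $0\le t\le n$. Define a symmetric matrix $M_{\sigma\tau}$ by
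$$x^\top M_{\sigma\tau}x=\sum_{t=1}^n\|v_t-v_{t-1}\|^2+\gamma\Big(\sigma\,v_0^\top Zv_0+v_n^\top\big(\tfrac32I+\tau X\big)v_n\Big),$$
where
$$\gamma=\frac1{16n},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Write $\Delta=\|v_0-v_n\|$. The first sum is at least $16\gamma\Delta^2$, and $\|\sigma Z+\tau X\|=\sqrt2$. Hence
$$x^\top M_{\sigma\tau}x\ge\gamma\Big(15\Delta^2-2\Delta\|v_n\|+\big(\tfrac32-\sqrt2\big)\|v_n\|^2\Big)\ge0,$$
because $15(\frac32-\sqrt2)>1$. Also $M_{\sigma\tau}\preceq5I$.

In an arbitrary graph, call a node *valid* if its label occurs in a model path. Each connected component of valid nodes is a copy of a segment of a model path. Let $S$ be the corresponding principal submatrix of $M_{\sigma\tau}/5$ on each component, and zero elsewhere. Then $0\preceq S\preceq I$.

Each nonzero entry is determined by the features of its two nodes. It is contributed by the unique walk between them through valid nodes with monotone positions, which has length at most $2s$. So $S$ is additive.

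*The lower bound.* Take $n=\lceil3L/s\rceil$. Then $\ell/2>2L+s+1$ and $n+1\le12L/k$. Let $G$ consist of two copies of each of the four model paths, and fix an unguided $L$-layer SMP.

For $u\in\mathbb R^2$, let $x^u$ have all $v_t=u$ and all other entries zero. On the path with signs $\sigma,\tau$, put
$$H=\sum_ix^u_ih_i,\qquad V_{\sigma\tau}(u)=5\,\mathbb E\|H-\mathbb EH\|^2.$$
Test $\hat S-S$ against $(x^u,-x^u)/\sqrt2$ on the two copies of this path. The means cancel, so for unit $u$,
$$\big|V_{\sigma\tau}(u)-\gamma\,u^\top(\tfrac32I+\sigma Z+\tau X)u\big|\le\theta,\qquad\theta:=5(n+1)\|\hat S-S\|.\tag{6}$$

Let $\mathcal F$ be generated by the signals at positions up to $\ell/2$. Only nodes that see such a signal contribute to $\mathbb E[H\mid\mathcal F]-\mathbb EH$, and they cannot see $\tau$. Only nodes that see a later signal contribute to $H-\mathbb E[H\mid\mathcal F]$, and they cannot see $\sigma$. The two terms are orthogonal, so
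$$V_{\sigma\tau}=P_\sigma+P'_\tau$$
for PSD quadratic forms $P_\sigma,P'_\tau$ on $\mathbb R^2$.

At a unit vector with $Zu=u$, inequality (6) gives
$$\operatorname{tr}P_+\ge P_+(u)-P_-(u)=V_{++}(u)-V_{-+}(u)\ge2\gamma-2\theta.$$
A unit vector with $Xu=u$ likewise gives $\operatorname{tr}P'_+\ge2\gamma-2\theta$. On the other hand, (6) gives $\operatorname{tr}V_{++}\le3\gamma+2\theta$. Therefore $\theta\ge\gamma/6$, and
$$\|\hat S-S\|\ge\frac1{480\,n(n+1)}\ge10^{-5}\frac{k^2}{L^2}.\qquad∎$$

By Theorem 2, a guided model preserves this same proximity exactly with $s+1$ layers. Its signals travel only $s+1$ hops, while its weights must use information from arbitrarily far away.

The test vectors above have at most $4(n+1)$ nonzero entries. The proof therefore also gives an entrywise error of $\Omega(k^3/L^3)$.

### 5.2 Removing Additivity

A general walk-based proximity can tell whether two walks meet. It can then penalize covers that unfold short cycles, and positivity on all graphs no longer forces a local factorization.

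**Theorem 4.** *There is a PSD walk-based proximity of length at most 11 with the following property. For every $L$, there is a graph on which no guided $L$-layer SMP preserves it exactly. This remains true if the guide is any deterministic permutation-equivariant function of the graph.*

The proof is given in Appendix A.

## 6 Conclusion

We characterized the weighted walk counts that SMP can preserve with an inner product. Positivity on all graphs suffices, and one multiplication with $K+1$ guided layers is optimal. Without the guide, the best spectral error is $\Theta(k^2/L^2)$. Without additivity, exact preservation can fail at every depth.

We report no experiments, and the hidden width in Theorem 2 can be large. The optimal entrywise error without a guide remains between orders $k^3/L^3$ and $k^2/L^2$. We also do not know whether a bound on the diagonal of $S$, in place of its norm, permits entrywise approximation at a depth independent of the degrees.

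## Appendix A: Proof of Theorem 4

**The model graph.** For $n\ge2$, the graph $G_n$ has three gadgets and two further nodes $p,p'$. Gadget $t\in\{1,2,3\}$ consists of a grid $D_t=\{0,\dots,n\}^2$ and a separate copy $C_t$ of its boundary cycle. Each node of $C_t$ is joined to its original.

Let $s_t\in D_t$ and $c_t\in C_t$ be the nodes at $(0,0)$. Join $p$ to $p'$ and to all $s_t$ and $c_t$. The edge of $C_t$ from $(n,n)$ to $(n-1,n)$ has sign $\sigma_{ij}=-1$. All other grid and cycle edges have sign $+1$. The features of a node record $n$ and its name in $G_n$.

Fix unit vectors $\nu_1,\nu_2,\nu_3\in\mathbb R^2$ at mutual angles of $120^\circ$, with unit normals $\nu_t^\perp$. Put $\gamma=1/(8n+4)$.

**The proximity.** In an arbitrary graph, call a node *valid* if its induced ball of radius two is isomorphic, with root and features, to that of its namesake in $G_n$. A *hub* is a valid node named $p$. At a hub, we write $p',s_t,c_t$ for its unique neighbors with those names.

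Given $x$, first set its entries at invalid nodes to zero. At each hub put $u=(x_p,x_{p'})$. Define
$$x^\top Sx=\sum_{ij}(x_i-\sigma_{ij}x_j)^2+\sum_{\text{hubs}}\Big[\gamma\|u\|^2+\sum_{t=1}^3\Big((x_{s_t}-\langle u,\nu_t\rangle)^2+(x_{c_t}-\langle u,\nu_t^\perp\rangle)^2-\gamma\langle u,\nu_t^\perp\rangle^2\Big)\Big].\tag{7}$$
The first sum runs over edges whose endpoint features form a grid or cycle edge of some $G_n$.

The entry $S_{ij}$ vanishes beyond distance two. Otherwise it is determined by $j$ and the induced ball of radius four around $i$. That ball is covered by closed walks at $i$ of length at most 9. Thus $S$ is walk-based of length at most 11.

**Positivity.** Fix a hub and a gadget $t$. Consider the spanning tree of $D_t$ formed by the bottom row and all columns, rooted at $s_t$. Its depth is $2n$. Trace it in the given graph by following names from the hub, stopping at invalid nodes. Call the gadget *broken* if an invalid node is reached.

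If the gadget is broken, a chain of at most $2n+1$ squares in (7) links $\langle u,\nu_t\rangle$ to zero. By Cauchy–Schwarz, they contribute at least $4\gamma\langle u,\nu_t\rangle^2$.

If it is unbroken, all traced nodes are valid, so the triangles and 4-cycles of the model close at each of them. Row by row, the traced nodes therefore span a copy of $D_t$. The nodes attached to its boundary then form a copy of $C_t$ through the hub's neighbor $c_t$.

This cycle has $4n$ edges and one negative sign, so its squares sum to at least $x_{c_t}^2/n$. Together with $(x_{c_t}-\langle u,\nu_t^\perp\rangle)^2$, they contribute at least $\langle u,\nu_t^\perp\rangle^2/(n+1)$. This pays for the gadget's negative term.

No nonzero square is used by two hubs. A valid traced node determines its parent and hence its hub. A valid cycle node determines its grid neighbor.

Let $J$ be the set of broken gadgets at a hub. The contribution assigned to that hub is at least
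$$\gamma\Big(\|u\|^2+\sum_{t\in J}\big(4\langle u,\nu_t\rangle^2-\langle u,\nu_t^\perp\rangle^2\big)\Big).$$
This is nonnegative if $|J|\le1$. If $|J|\ge2$, then $\sum_{t\in J}\langle u,\nu_t\rangle^2\ge\|u\|^2/2$, and the expression is at least $\gamma(1+2-3)\|u\|^2=0$. Hence $S$ is PSD on every graph.

**No local model.** Take $n>4L$, with $n\ge2$. Suppose that a guided $L$-layer SMP preserves $S$ exactly on two disjoint copies of $G_n$. By equivariance, corresponding nodes $i,i'$ have independent outputs with equal means. Since $S_{ii'}=0$, all means vanish.

Now work in one copy and reveal its signals one at a time. The martingale increment of $h_i$ at $E_z$ vanishes unless $i$ is within distance $L$ of $z$. Increments at different steps are orthogonal. Thus $S$ is a sum of PSD matrices, each supported on a ball of radius $L$. Consequently, $\operatorname{tr}(YS)\ge0$ whenever $Y$ is PSD on every such ball.

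Assign vectors $w_p=(1,0)$ and $w_{p'}=(0,1)$. Put $w_i=\nu_t$ on $D_t$ and $w_i=\nu_t^\perp$ on $C_t$. Within $C_t$, define
$$C_t^+=\{(n,r):0\le r\le n\},\qquad C_t^-=\{(r,n):0\le r<n\}.$$
Let $Y_{ij}=\langle w_i,w_j\rangle$, with the sign reversed when one node is in $C_t^+$ and the other is in $C_t^-$ for the same $t$.

On a ball containing no reversed pair, $Y$ is a Gram matrix. If a ball contains a reversed pair, all its nodes have coordinates within $\ell_1$-distance $4L$ of the corner $(n,n)$ of that gadget. The ball therefore lies in $D_t\cup C_t^+\cup C_t^-$. Since $\nu_t\perp\nu_t^\perp$, negating $w_i$ on $C_t^-$ again exhibits $Y$ as a Gram matrix there.

Every edge square and every square linking a hub to a gadget in (7) pairs to zero with $Y$. The remaining terms give $\operatorname{tr}(YS)=2\gamma-3\gamma<0$, a contradiction. ∎
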